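\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\bnull{\bm{0}}
\def\one{\bm{1}}
\def\x{\bm{x}}
\def\y{\bm{y}}
\def\z{\bm{z}}
\def\bu{\bm{u}}
\def\bv{\bm{v}}
\def\w{\bm{w}}
\def\f{\bm{f}}
\def\g{\bm{g}}
\def\h{\bm{h}}
\def\bphi{\bm{\varphi}}

\title{A Short Proof of the Delay-Independent Stability Criterion for Homogeneous Cooperative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the positive system $\dot{\x}(t)=\f(\x(t))+\g(\x(t-\tau(t)))$, where $\f$ is cooperative, $\g$ is non-decreasing, and both are continuous, continuously differentiable away from the origin, and homogeneous of the same degree $p\geq 0$ for a common dilation. Feyzmahdavian, Charalambous and Johansson proved that three properties are equivalent: global asymptotic stability for all continuous delays with $t-\tau(t)\to\infty$, global asymptotic stability without delay, and the existence of a positive vector at which $\f+\g$ is negative. We give a short and elementary proof of the full equivalence. Convergence follows from one estimate at the upper limit of the solution. The positive vector is obtained explicitly, as the componentwise minimum of one slightly forced delay-free trajectory. The proof needs no induction over level sets, no comparison theorem and no fixed-point or covering theorem. It also covers the discrete-time counterpart, for non-decreasing systems of degree zero.
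\end{abstract}

\section{Introduction}

Concentrations, population sizes and transmit powers are nonnegative, and their models are therefore {\em positive systems}, that is, systems which leave the nonnegative orthant invariant \cite{Smith,Farina}. The components of such a model usually act on each other with some delay. Delays can destroy stability in general, but a stable positive linear system remains stable when its nonnegative couplings are delayed \cite{Haddad}.

For constant delays, this property was extended to homogeneous cooperative systems in \cite{Mason,BMV}. Feyzmahdavian, Charalambous and Johansson \cite[Theorem 1]{FCJ} then established it for every degree $p\geq0$, every dilation, and all continuous delays with $t-\tau(t)\to\infty$, bounded or not. They showed that stability for all these delays and stability without delay are both equivalent to the existence of a vector $\bv>\bnull$ at which the delay-free vector field is negative.

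The existing proofs have two substantial parts. The first derives convergence from $\bv$. In \cite{FCJ}, the state is shown to pass through an infinite sequence of geometrically shrinking level sets of a Lyapunov function. In \cite[Corollary 1]{FBJ}, the result is deduced, for locally Lipschitz vector fields, from a general theory of max-separable Lyapunov--Razumikhin functions. For bounded delays, one can instead compare with an autonomous monotone delay system \cite{DL}. The second part produces $\bv$ from delay-free stability. Here the standard route uses the theory of monotone flows to exclude nonzero points at which the vector field is nonnegative, and then applies the Knaster--Kuratowski--Mazurkiewicz (KKM) covering theorem, which is equivalent to Brouwer's fixed-point theorem (see \cite{RKW}, and \cite{RW} for discrete time).

This paper replaces both parts by one-variable calculus. The contributions are as follows.
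\begin{itemize}
\item We prove convergence by examining one component at one level, namely the smallest dilation of $\bv$ that dominates the upper limit of the solution.
\item We construct $\bv$ by adding a small constant input to the delay-free system and minimizing each component of one trajectory over a finite interval. The required inequality is the first-order condition at these minima.
\item We apply the same two arguments to discrete-time non-decreasing systems of degree zero, which gives \cite[Theorem 3]{FCJ}.
\end{itemize}
The theorems themselves are those of \cite{FCJ}. We do not revisit the decay-rate estimates of that paper.

Both arguments have predecessors. Passing to upper limits is the idea of the fluctuation method \cite{HHG}; see \cite[Section 8]{Sontag} for a recent use of such bounds with delays. Gaubert and Gunawardena \cite[Lemma 2]{GG} take the componentwise minimum of rescaled iterates to obtain super-eigenvectors of monotone homogeneous maps. The closest work in continuous time is that of Devane and Lestas \cite[proof of Lemma 1]{DL}. Their point $\zeta$, defined through a Lyapunov function from \cite{RRD}, is the componentwise minimum of an unforced trajectory. They show by a Razumikhin-type invariance argument that the vector field is nonpositive at $\zeta$, and they quote an earlier result when they need it to be strictly negative \cite[Corollary 4]{DL}. Our observation is that the sign can be read off directly at the minimizing times, and that a constant input, a familiar device in differential inequalities \cite{Smith}, makes it strict. This removes the need for the KKM theorem.

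Section \ref{sec:prelim} fixes notation and recalls the standard facts that we use. Section \ref{sec:ct} proves the main theorem, and Section \ref{sec:dt} treats discrete time. Section \ref{sec:ex} illustrates the construction of $\bv$, and Section \ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Inequalities between vectors hold in every component; in particular, $\x<\y$ means that $x_i<y_i$ for all $i$. We write $\R^n_+=\{\x:\x\geq\bnull\}$, $\one=(1,\ldots,1)$ and $\|\x\|=\max_i|x_i|$. The vectors $\x^+$ and $\x^-$ have components $\max\{x_i,0\}$ and $\max\{-x_i,0\}$. Exponents $r_1,\ldots,r_n>0$ are fixed throughout, and the associated {\em dilation} is
\begin{equation*}
\delta_\lambda(\x)=(\lambda^{r_1}x_1,\ldots,\lambda^{r_n}x_n),\qquad\lambda>0.
\end{equation*}

\subsection{Preliminaries}

\begin{definition}
Let $\f:\R^n\to\R^n$ be continuous. We call $\f$
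\begin{itemize}
\item {\em cooperative} if it is $C^1$ on $\R^n\setminus\{\bnull\}$ and $\partial f_i/\partial x_j\geq0$ on $\R^n_+\setminus\{\bnull\}$ for all $i\neq j$;
\item {\em non-decreasing} if $\bnull\leq\x\leq\y$ implies $\f(\x)\leq\f(\y)$;
\item {\em homogeneous of degree $p\geq0$} if $\f(\delta_\lambda(\x))=\lambda^p\delta_\lambda(\f(\x))$ for all $\x\in\R^n$ and $\lambda>0$.
\end{itemize}
\end{definition}

Cooperativity is used only through the classical Kamke condition.

\begin{proposition}\label{prop:kamke}
If $\f$ is cooperative, $\bnull\leq\x\leq\y$ and $x_i=y_i$, then $f_i(\x)\leq f_i(\y)$.
\end{proposition}

\begin{IEEEproof}
If $\x\neq\y$, the open segment from $\x$ to $\y$ lies in $\R^n_+\setminus\{\bnull\}$. The derivative of $f_i$ along it is $\sum_{j\neq i}(y_j-x_j)\,\partial f_i/\partial x_j\geq0$, and $f_i$ is continuous at its ends.
\end{IEEEproof}

We take two textbook facts for granted \cite[Chapter 2]{Hale}.
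\begin{itemize}
\item {\em Existence and continuation.} An equation of the form (\ref{eq:sys}) below with continuous $\f$, $\g$, $\tau$ and $\bphi$ has a maximal solution, and a bounded maximal solution is defined for all $t\geq0$.
\item {\em Continuous dependence.} Let $\x$ solve $\dot{\x}=\h(\x)$ on $[0,T]$, within an open set on which $\h$ is $C^1$. For small $\varepsilon$, the solution of $\dot{\y}=\h(\y)+\varepsilon\one$, $\y(0)=\x(0)$, exists on $[0,T]$, and it tends uniformly to $\x$ as $\varepsilon\to0$.
\end{itemize}

\section{Continuous-Time Homogeneous Cooperative Systems}\label{sec:ct}

\subsection{Problem Statement}

We study the system
\begin{equation}\label{eq:sys}
\mathcal{G}:\ \begin{cases}
\dot{\x}(t)=\f(\x(t))+\g(\x(t-\tau(t))),& t\geq0,\\
\x(t)=\bphi(t),& t\in[-\tau_{\max},0],
\end{cases}
\end{equation}
with a continuous initial function $\bphi\geq\bnull$, under the hypotheses of \cite{FCJ}.

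\begin{assumption}\label{as:delay}
The function $\tau:\R_+\to\R_+$ is continuous, and $t-\tau(t)\to\infty$ as $t\to\infty$.
\end{assumption}

This makes $\tau_{\max}=\sup_{t\geq0}(\tau(t)-t)$ finite, even if $\tau$ is unbounded.

\begin{assumption}\label{as:field}
The vector fields $\f,\g:\R^n\to\R^n$ are continuous, are $C^1$ on $\R^n\setminus\{\bnull\}$, vanish at $\bnull$, and are homogeneous of the same degree $p\geq0$. In addition, $\f$ is cooperative and $\g$ is non-decreasing.
\end{assumption}

Solutions are always taken to be maximal. We call $\mathcal{G}$ {\em globally asymptotically stable} if every solution with $\bphi\geq\bnull$ exists for all $t\geq0$ and tends to $\bnull$, and if $\sup_t\|\x(t)\|$ is arbitrarily small whenever $\sup_t\|\bphi(t)\|$ is small enough.

Put $\h=\f+\g$. By Proposition \ref{prop:kamke}, nonnegative vectors satisfy
\begin{equation}\label{eq:K}
\x\leq\x',\quad x_i=x_i',\quad \y\leq\y'
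\quad\Longrightarrow\quad
f_i(\x)+g_i(\y)\leq f_i(\x')+g_i(\y').
\end{equation}
Comparison with the origin gives, in particular,
\begin{equation}\label{eq:face}
\x,\y\geq\bnull,\quad x_i=0\quad\Longrightarrow\quad f_i(\x)+g_i(\y)\geq0.
\end{equation}

\begin{proposition}\label{prop:pos}
Under Assumptions \ref{as:delay} and \ref{as:field}, solutions of $\mathcal{G}$ with $\bphi\geq\bnull$ remain nonnegative.
\end{proposition}

\begin{IEEEproof}
Replace the arguments of $\f$ and $\g$ in (\ref{eq:sys}) by their positive parts. By (\ref{eq:face}), a solution of the modified equation has $\dot x_i\geq0$ whenever $x_i\leq0$. It is therefore nonnegative, and so it solves (\ref{eq:sys}). This proves the claim when the initial function determines the solution, as is implicit in \cite[Definition 4]{FCJ}. For completeness, the Appendix shows that uniqueness need not be assumed.
\end{IEEEproof}

\subsection{Asymptotic Stability of Homogeneous Cooperative Systems}

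The proof of the main theorem applies (\ref{eq:K}) three times: when a solution first reaches a bound, when it is near its upper limit, and when it attains its minimum.

\begin{theorem}[{\cite[Theorem 1]{FCJ}}]\label{thm:ct}
Under Assumption \ref{as:field}, the following are equivalent.
\begin{itemize}
\item[$(i)$] Some $\bv>\bnull$ satisfies $\f(\bv)+\g(\bv)<\bnull$.
\item[$(ii)$] $\mathcal{G}$ is globally asymptotically stable for every delay that satisfies Assumption \ref{as:delay}.
\item[$(iii)$] $\mathcal{G}$ is globally asymptotically stable for $\tau\equiv0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
$(i)\Rightarrow(ii)$. Every dilation $\w=\delta_\lambda(\bv)$ satisfies $\w>\bnull$ and $\h(\w)=\lambda^p\delta_\lambda(\h(\bv))<\bnull$.

{\em Stability.} Let $\w$ be a dilation of $\bv$ with $\bphi<\w$ on $[-\tau_{\max},0]$. Suppose that $\x(t)<\w$ fails for the first time at some $t>0$. Then $\x(s)\leq\w$ for all $s\leq t$, and $x_i(t)=w_i$ for some $i$. By (\ref{eq:K}),
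\begin{equation*}
0\leq\dot x_i(t)\leq h_i(\w)<0,
\end{equation*}
which is absurd. Hence $\bnull\leq\x(t)<\w$ throughout. Taking $\lambda$ large shows that every solution is bounded, and thus exists for all $t\geq0$. Taking $\lambda$ small shows that the origin is stable.

{\em Convergence.} Let $u_j=\limsup_{t\to\infty}x_j(t)$, and suppose that $\bu\neq\bnull$. Take $\w=\delta_\lambda(\bv)$ with $\lambda=\max_j(u_j/v_j)^{1/r_j}$, so that $\bu\leq\w$ and $u_i=w_i$ for some $i$. Since $h_i(\w)<0$, continuity gives an $\varepsilon>0$ such that
\begin{equation*}
f_i(\z)+g_i(\w+\varepsilon\one)\leq-\varepsilon\qquad\text{whenever }\|\z-\w\|\leq\varepsilon.
\end{equation*}
By Assumption \ref{as:delay}, both $\x(t)$ and $\x(t-\tau(t))$ are at most $\w+\varepsilon\one$ for all large $t$. For such $t$, let $\z$ be $\w+\varepsilon\one$ with its $i$th component replaced by $x_i(t)$. Then (\ref{eq:K}) shows that
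\begin{equation*}
x_i(t)\geq w_i-\varepsilon\quad\Longrightarrow\quad
\dot x_i(t)\leq f_i(\z)+g_i(\w+\varepsilon\one)\leq-\varepsilon.
\end{equation*}
Thus $x_i$ falls below $w_i-\varepsilon$ in finite time and cannot return to that level. This contradicts $u_i=w_i$, so $\x(t)\to\bnull$.

\medskip
$(ii)\Rightarrow(iii)$. The zero delay satisfies Assumption \ref{as:delay}.

\medskip
$(iii)\Rightarrow(i)$. Let $T$ be the first time at which the solution of $\dot{\x}=\h(\x)$, $\x(0)=\one$, has norm $1/2$. On $[0,T]$ this solution avoids the origin, so continuous dependence applies. For a small $\varepsilon>0$, the solution of
\begin{equation*}
\dot{\y}=\h(\y)+\varepsilon\one,\qquad\y(0)=\one,
\end{equation*}
therefore exists on $[0,T]$ and satisfies $\y(T)<\y(0)$. It is positive, since at the first zero of any component $y_i$, (\ref{eq:face}) would give $0\geq\dot y_i\geq\varepsilon$. Define $\bv>\bnull$ by
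\begin{equation}\label{eq:v}
v_i=\min_{0\leq t\leq T}y_i(t),\qquad i=1,\ldots,n.
\end{equation}
As $y_i(T)<y_i(0)$, the $i$th minimum is attained at a time $t_i\in(0,T]$, and so $\dot y_i(t_i)\leq0$. Moreover, $\bv\leq\y(t_i)$, with equality in the $i$th component. By (\ref{eq:K}),
\begin{equation*}
h_i(\bv)\leq h_i(\y(t_i))=\dot y_i(t_i)-\varepsilon<0.
\end{equation*}
This holds for every $i$, which proves $(i)$.
\end{IEEEproof}

\begin{remark}
The difficulty in $(iii)\Rightarrow(i)$ is to make all components of $\h$ negative at the same point, and this is the purpose of the KKM theorem in the standard proof. Along $\y$, each $h_i$ is negative at its own time $t_i$. The minimum (\ref{eq:v}) combines these $n$ states into one, because lowering the components other than the $i$th cannot increase $h_i$. This step uses only one convergent trajectory, and it does not use homogeneity.
\end{remark}

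\begin{remark}
An induction over level sets must rule out that its steps shrink and stall above zero, which is why the sets in \cite{FCJ} contract by a fixed ratio. At the upper limit, any improvement is already a contradiction. Continuity at the single point $\w$ is therefore enough.
\end{remark}

\section{Discrete-Time Homogeneous Non-Decreasing Systems}\label{sec:dt}

\subsection{Problem Statement}

The discrete-time system is
\begin{equation}\label{eq:dsys}
\Sigma:\ \begin{cases}
\x(k+1)=\f(\x(k))+\g(\x(k-d(k))),& k=0,1,\ldots,\\
\x(k)=\bphi(k)\geq\bnull,& k=-d_{\max},\ldots,0,
\end{cases}
\end{equation}
where $d_{\max}=\sup_{k\geq0}(d(k)-k)$. The hypotheses now read as follows.

\begin{assumption}\label{as:ddelay}
The delays $d(k)$ are nonnegative integers, and $k-d(k)\to\infty$ as $k\to\infty$.
\end{assumption}

\begin{assumption}\label{as:dfield}
The maps $\f,\g:\R^n\to\R^n$ are continuous, non-decreasing and homogeneous of degree zero, and they vanish at $\bnull$.
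\end{assumption}

Both maps send $\R^n_+$ into itself, so solutions are nonnegative. Global asymptotic stability is defined as before, and again $\h=\f+\g$.

\subsection{Asymptotic Stability of Homogeneous Non-Decreasing Systems}

In this setting the construction of $\bv$ is that of \cite[Lemma 2]{GG}, with a constant input in place of rescaling.

\begin{theorem}[{\cite[Theorem 3]{FCJ}}]\label{thm:dt}
Under Assumption \ref{as:dfield}, the following are equivalent.
\begin{itemize}
\item[$(i)$] Some $\bv>\bnull$ satisfies $\f(\bv)+\g(\bv)<\bv$.
\item[$(ii)$] $\Sigma$ is globally asymptotically stable for every delay that satisfies Assumption \ref{as:ddelay}.
\item[$(iii)$] $\Sigma$ is globally asymptotically stable for $d\equiv0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
$(i)\Rightarrow(ii)$. Every $\w=\delta_\lambda(\bv)$ satisfies $\h(\w)=\delta_\lambda(\h(\bv))<\w$. Hence $\bphi\leq\w$ implies $\x(k)\leq\w$ for all $k$, which gives boundedness and stability. Let $\bu$ be the componentwise upper limit of $\x(k)$. For each $\varepsilon>0$, both $\x(k)$ and $\x(k-d(k))$ are eventually at most $\bu+\varepsilon\one$, so $\bu\leq\h(\bu+\varepsilon\one)$. By continuity, $\bu\leq\h(\bu)$. If $\bu\neq\bnull$, choose a dilation $\w\geq\bu$ of $\bv$ with $w_i=u_i$ for some $i$. Then $w_i\leq h_i(\bu)\leq h_i(\w)<w_i$, a contradiction.

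$(ii)\Rightarrow(iii)$. The zero delay satisfies Assumption \ref{as:ddelay}.

$(iii)\Rightarrow(i)$. Choose $T$ such that the delay-free solution starting at $\one$ satisfies $\x(T)<\one$. For a small $\varepsilon>0$, the positive sequence given by $\y(k+1)=\h(\y(k))+\varepsilon\one$ and $\y(0)=\one$ also satisfies $\y(T)<\one$. Each minimum $v_i=\min_{0\leq k\leq T}y_i(k)>0$ is then attained at some $k_i\geq1$, and
\begin{equation*}
h_i(\bv)\leq h_i(\y(k_i-1))=v_i-\varepsilon.
\end{equation*}
This proves $(i)$.
\end{IEEEproof}

\section{An Illustrative Example}\label{sec:ex}

The roles of the minimum and of the input are easiest to see in discrete time. Take $r_1=r_2=1$, $\f(\x)=(2x_2,0)$ and $\g(\x)=(0,x_1/4)$ in (\ref{eq:dsys}). A vector $\bv>\bnull$ satisfies $\h(\bv)<\bv$ exactly when $2<v_1/v_2<4$. The delay-free trajectory
\begin{equation*}
(1,1),\quad(2,\tfrac14),\quad(\tfrac12,\tfrac12),\quad(1,\tfrac18),\quad\ldots
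\end{equation*}
tends to the origin. However, its ratio $x_1/x_2$ alternates between $1$ and $8$, so none of its points can serve as $\bv$. Its componentwise minimum up to $T=2$ is $(\frac12,\frac14)$, which gives only a non-strict inequality. With the input $\varepsilon=\frac18$ we obtain
\begin{equation*}
\y(0)=(1,1),\qquad\y(1)=(\tfrac{17}{8},\tfrac38),\qquad\y(2)=(\tfrac78,\tfrac{21}{32})<\one.
\end{equation*}
The minimum is now $\bv=(\frac78,\frac38)$, and $\h(\bv)=(\frac34,\frac7{32})<\bv$, as the proof of Theorem \ref{thm:dt} guarantees.

\section{Conclusions}\label{sec:concl}

We have proved the delay-independent stability criteria of \cite{FCJ} under their original hypotheses, for continuous-time homogeneous cooperative systems of any degree $p\geq0$ and for discrete-time homogeneous non-decreasing systems of degree zero. Sufficiency follows from a bound on the solution and one estimate at its upper limit. Necessity follows from the componentwise minimum of a forced trajectory, which supplies the stability certificate $\bv$ without any topological argument.

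\appendix[Positivity Without Uniqueness]

Assumption \ref{as:field} allows $\f$ and $\g$ to be non-Lipschitz at the origin. We show here that Proposition \ref{prop:pos} nevertheless holds for every solution. This appendix is not needed if solutions are unique, or if $\R^n_+$ is taken as the state space.

Let $\rho(\z)=\max_j|z_j|^{1/r_j}$ and $\nu(\z)=\max_j z_j^-/\rho(\z)^{r_j}\in[0,1]$, with $\nu(\bnull)=0$. On any bounded set there is a constant $K$ such that, for $\bm F\in\{\f,\g\}$ and all $i$,
\begin{equation}\label{eq:est}
|F_i(\z)|\leq K\rho(\z)^{r_i},\qquad
|F_i(\z)-F_i(\z^+)|\leq K\nu(\z)\rho(\z)^{r_i}.
\end{equation}
Indeed, by homogeneity and $p\geq0$, it suffices to check this when $\|\z\|=1$. The first bound then holds because $\bm F$ is bounded on the unit cube, and so does the second if $\nu(\z)=1$. If $\nu(\z)<1$, some $z_j$ equals $1$. The segment from $\z$ to $\z^+$, which has length $\nu(\z)$, then lies on the boundary of the cube, where the Jacobian of $\bm F$ is bounded.

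Suppose that a solution leaves $\R^n_+$, and let $t_0\geq0$ be the largest time up to which it is nonnegative. Fix $K$ for the values of $\x$ near $t_0$. Put $C=\max_{i,j}2^{r_i/r_j}\geq2$, and take a short interval $I=[t_0,t_0+\eta]$ with $2KC\eta<1$. Define
\begin{equation*}
R(t)=\max_{t_0\leq s\leq t}\rho(\x(s)),\qquad N=\sup_{t\in I}\nu(\x(t)).
\end{equation*}
By the choice of $t_0$, we have $0<N\leq1$, and $R(t)>0$ for $t>t_0$. For $t\in I$, the delayed state is either nonnegative or equal to $\x(s)$ for some $s\in[t_0,t]$. Hence (\ref{eq:face}), (\ref{eq:est}) and the nonnegativity of $\g$ on $\R^n_+$ give
\begin{equation}\label{eq:two}
\dot x_i(t)\geq-2KR(t)^{r_i}\ \text{ always},\qquad
\dot x_i(t)\geq-2KNR(t)^{r_i}\ \text{ if }x_i(t)\leq0.
\end{equation}
Since $R$ is non-decreasing and $\x(t_0)\geq\bnull$, the second inequality integrates to
\begin{equation}\label{eq:neg}
x_i^-(t)\leq2K\eta N R(t)^{r_i},\qquad t\in I.
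\end{equation}
Given $t\in I$ with $t>t_0$, choose $s\in[t_0,t]$ and $j$ with $|x_j(s)|=R(t)^{r_j}$. As $2K\eta<1/2$, (\ref{eq:neg}) shows that $x_j(s)$ is positive, and the first inequality in (\ref{eq:two}) yields $x_j(t)\geq R(t)^{r_j}/2$. Consequently, $R(t)^{r_i}\leq C\rho(\x(t))^{r_i}$ for all $i$. Substituting this into (\ref{eq:neg}) gives $N\leq2KC\eta N<N$, a contradiction.

\end{document}
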